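# The Orienteering Problem in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers vehicle routing when the outcome of each move is random. The input is an explicitly given Markov decision process on $n$ states. Actions have non-negative costs, and states have non-negative rewards that are paid only on the first visit. We compete against the best fully adaptive policy. We give polynomial time $O(\log^{3/2} n)$-approximation algorithms for *orienteering* with a budget on the expected cost, and for *discounted-reward TSP* with an arbitrary discount factor. The latter is the planning problem that motivated Blum *et al.* (SIAM J. Comput. 37(2):653–670, 2007), who treated its deterministic undirected case. No bound on the time horizon is needed. We also obtain an $O(\log^2 n)$-approximation algorithm for visiting a given set of states and returning to the start at minimum expected cost. All these algorithms round an extension of the linear program that Nagarajan and Ravi (Algorithmica, 2011) used for directed graphs. We show that with random transitions this program has integrality gap $\Omega(\sqrt{\log n}/\log\log n)$, so a poly-logarithmic loss relative to it is unavoidable.

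**Keywords** Vehicle routing · Markov decision processes · Approximation algorithms · Cover time

## 1 Introduction

In the orienteering problem, a vehicle with a limited travel budget collects as much reward as it can, and each location pays only once. Blum *et al.* [3] were led to this problem by robot navigation. The moves of a robot are unreliable, so the natural model is a Markov decision process (MDP). Standard MDP algorithms [17] assume that a reward is paid on every visit, and recording which rewards remain makes the state space exponentially large. Blum *et al.* gave constant factor approximations for deterministic moves in undirected graphs. They left open two further steps: directed graphs, and probabilistic transitions.

The first step is now well understood. Nagarajan and Ravi [14] and Chekuri *et al.* [4] gave poly-logarithmic approximations for directed orienteering. The algorithm of [14] rounds a linear program for the *minimum ratio* tour problem, using the splitting-off theorem of Frank [6] and Jackson [10]. With the ATSP algorithm of Svensson *et al.* [20] it has ratio $O(\log n)$. Zhao and Xiao [22] recently obtained a constant factor by rounding a relaxation of the same kind.

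Much less has been published on the second step. Optimal covering strategies for controlled random walks are PSPACE-hard to find [9], and exponential time algorithms and heuristics appear in [7, 15]. Rohwedder and Zenklusen [18] treat finite-horizon MDPs with general submodular rewards. They obtain ratio $O(N^\varepsilon)$ in polynomial time and a poly-logarithmic ratio in quasi-polynomial time, where $N$ is the size of the time-expanded process.

The tools used for directed graphs do not carry over. The outcomes of an action cannot be split off one at a time, and a vehicle that starts a detour may have no cheap way of returning to where it started. Nor can one pass to the metric of optimal expected travel costs. Suppose that one action takes the vehicle from a hub to a uniformly random one of $k$ leaves, and that each leaf has an action leading back. All leaves can be visited in $\Theta(k\log k)$ expected steps, but a tour in that metric has length $\Theta(k^2)$. In this paper, we show that the linear program of [14] nevertheless extends to all MDPs, with a different method of rounding.

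### 1.1 Problem Definition

An MDP has a set $V$ of $n$ states and a finite set $A$ of actions. Action $a$ is available at one state $s_a$, has cost $c_a\ge 0$, and moves the vehicle to a state drawn from a distribution $P_a$. We write $A(s)$ for the set of actions available at $s$. There is a set $U$ of $k$ *terminals* with rewards $\pi_v\ge 0$. All data are explicit rationals. A *policy* chooses each action, or decides to stop, using the whole history and its own random bits. The reward of a run is the total reward of the distinct terminals that it visits.

Given a root $r\notin U$, a *tour* is a policy that starts at $r$ and stops at $r$ after a finite expected number of steps. The *minimum ratio* problem asks for a tour minimizing the ratio of expected cost to expected reward. The *traveling salesman problem* (TSP) asks for a tour of minimum expected cost that visits all terminals with probability one.

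In the *orienteering* problem, we are given an origin, a set $F$ of permitted final states, and a budget $D$. A feasible policy starts at the origin, stops in $F$ after a finite expected number of steps, and has expected cost at most $D$. The goal is to maximize the expected reward. In *discounted-reward TSP*, we are given an origin and a factor $\gamma\in(0,1]$. A terminal first visited after $t$ steps pays $\gamma^t\pi_v$, and the goal is again to maximize the expected total.

Our algorithms run in polynomial time and output an *efficient policy*. This is a randomized program that keeps polynomially many integer counters. It selects each action in expected time polynomial in the input size and the bit length of the counters. The counters have polynomial expected magnitude initially, and change by a polynomial expected amount per step. In asymptotic bounds, all logarithms are taken to be at least 1.

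### 1.2 Results and Paper Outline

Our main result is a rounding theorem (Theorem 4). It converts a fractional solution into an efficient policy that uses no action more often, in expectation, than the fractional solution does. Each terminal is visited with probability at least its fractional value divided by
$$O(\log k\cdot\sqrt{\log n})\le O(\log^{3/2}n).$$
This is also our approximation ratio for the minimum ratio problem (Corollary 1), orienteering (Theorem 6) and discounted-reward TSP (Corollary 2). The same construction gives an $O(\log^2 n)$-approximation algorithm for TSP (Theorem 5). None of these bounds depends on the number of steps taken by an optimal policy, which can be exponential in the input size.

The proof is in Sect. 2 and has three parts. We first prove a packing inequality for MDP flows, which takes the place of splitting-off. From it we deduce that the flows to all terminals can be chosen inside one small ellipsoid. The ellipsoid then defines a walk that keeps track of its time at each terminal and is pushed towards those it has neglected. We know a stationary distribution of this walk exactly, which lets us bound how long a terminal is neglected. Orienteering is treated in Sect. 3.

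In Sect. 4 we show that the relaxation for the minimum ratio problem has integrality gap $\Omega(\sqrt{\log n}/\log\log n)$. Thus the constant factor rounding known for directed graphs has no analogue for MDPs.

We do not determine the exact gap, and we prove no hardness of approximation. Our budget constraint holds in expectation, and we do not handle a budget that must hold on every run. Our TSP result concerns tours and the worst-start cover time, but not paths from a fixed start.

*Other Related Results* For deterministic directed graphs, Belgi and Nutov [1] give an $O(\log n)$-approximation even with submodular rewards. Several ideas used below come from other areas. Linear programs over expected action counts are classical [17], and our packing inequality is in the spirit of Lovász's path packing theorem for Eulerian graphs [12]. The ellipsoid is the $\gamma_2$ factorization norm, which we bound through its trace norm dual as in [13]. Its use to design correlated noise comes from differential privacy [16]. Self-repelling processes with explicit stationary measures are studied in [2, 21], and adding memory to speed up a Markov chain is the idea of lifting [5].

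## 2 Tours in Markov Decision Processes

In this section, we define the relaxation and establish its structure (Theorems 1 and 2). We then round it, and apply the rounding to the minimum ratio problem (Theorem 4) and to TSP (Theorem 5).

### 2.1 A Linear Relaxation

Let $\mathbf 1_s$ denote the unit vector of state $s$. For $z\in\mathbb R^A$ and $\phi\in\mathbb R^V$ define
$$\partial z=\sum_a z_a(\mathbf 1_{s_a}-P_a),\qquad \nabla_a\phi=\phi(s_a)-\sum_u P_a(u)\phi(u).$$
So $\partial z$ is the net outflow of $z$, and
$$\langle\phi,\partial z\rangle=\sum_a z_a\nabla_a\phi. \tag{1}$$
All our relaxations use the following constraints on $x,x^v\in\mathbb R^A$ and $y\in\mathbb R^U$.

$$\begin{aligned}
&\partial x=0\\
&\partial x^v=y_v(\mathbf 1_r-\mathbf 1_v)&&\forall v\in U\\
&0\le x^v\le x,\quad y_v\ge 0&&\forall v\in U
\end{aligned}\tag{MLP}$$

When every action is deterministic, max-flow min-cut turns these into the Eulerian and cut constraints of [14].

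Every tour gives a solution. Let $x_a$ be the expected number of uses of $a$, and $y_v$ the probability of visiting $v$. Let $x^v_a$ count only the uses before $v$ is first visited, or all uses if it is never visited. Action $a$ changes the unit vector of the current state by $P_a-\mathbf 1_{s_a}$ in expectation. Summing up to the relevant stopping time gives the equations of (MLP).

We may assume that $x$ has support size $m=O(n^2)$. To see this, multiply $x_a$ and all the $x^v_a$ by a common factor $\theta_a\ge0$. Preserving the equations of (MLP), the cost $c\cdot x$ and the value $x(A(r))$ imposes at most $(k+1)n+2$ linear equations on $\theta$, so we take a basic solution.

For the rest of Sect. 2, fix a solution to (MLP). We discard the actions with $x_a=0$ and the terminals with $y_v=0$, and assume that some terminal remains. The flow $x-x^v$ is non-negative and
$$\partial(x-x^v)=y_v(\mathbf 1_v-\mathbf 1_r). \tag{2}$$
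In particular $x(A(v))\ge y_v$, and similarly $x(A(r))\ge y_v$.

In a graph, one would now pack disjoint moats around the terminals by truncating distance functions from above. In an MDP, such a truncation does not preserve the inequalities $\nabla_a\phi\le\ell_a$. Taking a maximum of functions does preserve them, and this turns out to be enough.

**Theorem 1** *Let $\ell\in\mathbb R^A_+$ and $I\subseteq U$. For each $v\in I$, let $\phi_v\in\mathbb R^V$ vanish on $(I\cup\{r\})\setminus\{v\}$, and satisfy $\phi_v(v)\ge0$ and $\nabla_a\phi_v\le\ell_a$ for all $a$. Then*
$$\sum_{v\in I}y_v\,\phi_v(v)\le 2\sum_a x_a\ell_a .$$

*Proof* Assume $I\ne\emptyset$ and set $\phi_r=0$. Let $\Phi$ be the pointwise maximum of $\phi_u+\phi_{u'}$ over distinct $u,u'\in I\cup\{r\}$. Using the pair that attains the maximum at $s_a$, we get $\nabla_a\Phi\le2\ell_a$. For $v\in I$ define
$$\psi_v=\max\{0,\ 2\phi_v-\Phi\}.$$
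Then $\psi_v(r)=0$ and $\psi_v(v)=\phi_v(v)$. Also, $\psi_v(s)>0$ only if $\phi_v(s)$ is strictly the largest of the values $\phi_u(s)$. So at most one $\psi_v$ is positive at any state.

Consider an action $a$. If $\psi_v(s_a)=0$, then $\nabla_a\psi_v\le0$. Otherwise $\psi_v\ge 2\phi_v-\Phi$ holds with equality at $s_a$, and so $\nabla_a\psi_v\le2\ell_a-\nabla_a\Phi$. The last quantity is non-negative. Hence
$$\sum_{v\in I}(\nabla_a\psi_v)^+\le2\ell_a-\nabla_a\Phi .$$
By (1) and (2), $y_v\phi_v(v)=\sum_a(x_a-x^v_a)\nabla_a\psi_v\le\sum_a x_a(\nabla_a\psi_v)^+$. We sum over $v$, and note that $\sum_a x_a\nabla_a\Phi=0$ because $\partial x=0$. □

We next allow signed flows, measured relative to $x$. A *routing* is a family of vectors $w^v\in\mathbb R^A$, for $v\in U$, such that
$$\partial\big((x_aw^v_a)_{a\in A}\big)=y_v(\mathbf 1_r-\mathbf 1_v).$$
For example, $w^v_a=x^v_a/x_a$ is a routing. We write $w_a=(w^v_a)_{v\in U}$, and $H_k$ for the $k$-th harmonic number.

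**Theorem 2** *There are a routing $w$ and a positive definite $U\times U$ matrix $\Lambda$ such that $\Lambda\succeq w_aw_a^{\top}$ for every action $a$, and $\Lambda_{vv}\le36H_k^2$ for every terminal $v$.*

*Proof* For probability vectors $p$ on $A$ and $q$ on $U$, let
$$\Psi(\Lambda,w;p,q)=\sum_v q_v\Lambda_{vv}+\sum_a p_a\,w_a^{\top}\Lambda^{-1}w_a .$$
This is jointly convex in $(\Lambda,w)$ and linear in $(p,q)$. We will show that
$$\inf_{\Lambda,w}\Psi\le2\sqrt{32}\,H_k\quad\text{for all }p,q. \tag{3}$$
Since $2\sqrt{32}<12$, the minimax theorem [19] then gives $\Lambda$ and $w$ for which $\max_v\Lambda_{vv}+\max_a w_a^\top\Lambda^{-1}w_a\le12H_k$. Multiplying $\Lambda$ by the second maximum proves the theorem.

It suffices to prove (3) for strictly positive $p$ and $q$. Indeed, mixing in a $\delta$ fraction of the uniform distributions leaves $\Psi$ at least $1-\delta$ times its previous value.

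Give $\mathbb R^A$ the inner product $\langle f,g\rangle=\sum_a p_af_ag_a$. Let $\mathcal G$ be the subspace of vectors of the form $\theta_a=x_a\nabla_a\phi/p_a$ with $\phi(r)=0$. By (1), its orthogonal complement consists of the $f$ with $\partial((x_af_a)_a)=0$. Therefore, projecting the vectors $(x^v_a/x_a)_a$ onto $\mathcal G$ gives a routing $w$. If $\theta\in\mathcal G$ arises from $\phi$, then
$$\langle\theta,w^v\rangle=-y_v\phi(v). \tag{4}$$
The $w^v$ are linearly independent, because the vectors $\mathbf 1_r-\mathbf 1_v$ are. So the operator $S\theta=\sum_v q_v\langle w^v,\theta\rangle w^v$ has $k$ positive eigenvalues $\sigma_1^2\ge\dots\ge\sigma_k^2$.

**Claim 1** *For every $j\le k$, $\sigma_j\le\sqrt{32}/j$.*

*Proof* Let $T\subseteq\mathcal G$ be spanned by orthonormal eigenvectors $\theta^1,\dots,\theta^j$ for the $j$ largest eigenvalues. Put $\rho_a=(\sum_i(\theta^i_a)^2)^{1/2}$ and $\ell_a=p_a\rho_a/x_a$. Every unit vector $\theta\in T$ has $|\theta_a|\le\rho_a$, so it arises from a function with $|\nabla_a\phi|\le\ell_a$. By Cauchy–Schwarz, $\sum_a x_a\ell_a=\sum_a p_a\rho_a\le\sqrt j$.

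Let $t_v$ be the projection of $w^v$ onto $T$, and let $\delta=4/\sqrt j$. Choose $I\subseteq U$ to maximize $\mathrm{vol}(t_v:v\in I)/\delta^{|I|}$, where the empty parallelepiped has volume 1. Comparing $I$ with the sets obtained by deleting or adding one element, we see that:

1. each $t_v$ with $v\in I$ is at distance at least $\delta$ from the span of $\{t_u:u\in I\setminus v\}$;
2. each $t_v$ with $v\in U$ is within distance $\delta$ of the span of $\{t_u:u\in I\}$.

By the first property, for each $v\in I$ there is a unit vector $\theta\in T$ with $\langle\theta,w^v\rangle\le-\delta$ and $\langle\theta,w^u\rangle=0$ for $u\in I\setminus v$. By (4), the corresponding functions $\phi_v$ satisfy the hypothesis of Theorem 1, with $y_v\phi_v(v)\ge\delta$. Hence $|I|\,\delta\le2\sqrt j$, that is, $|I|\le j/2$.

Let $T'$ be the orthogonal complement in $T$ of $\{t_u:u\in I\}$. It has dimension at least $j/2$, so the trace of $S$ on $T'$ is at least $\sigma_j^2\,j/2$. By the second property, every $w^v$ has projection of length at most $\delta$ on $T'$. So this trace is at most $\delta^2=16/j$. □

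Let $G=\sum_a p_aw_aw_a^\top$ be the Gram matrix of the $w^v$, and let $Q=\mathrm{diag}(q)$. The matrix $J=Q^{1/2}GQ^{1/2}$ has eigenvalues $\sigma_j^2$. For $\Lambda=Q^{-1/2}J^{1/2}Q^{-1/2}$, each of the two sums in $\Psi$ equals $\mathrm{tr}\,J^{1/2}=\sum_j\sigma_j$. Claim 1 now gives (3). □

We only need an approximate solution to the system in Theorem 2. Eliminate the routing equations, so that they hold exactly. What remains is a bounded convex feasibility problem. The ellipsoid method [8] finds in polynomial time a rational point with $\Lambda+\mathrm{Id}\succeq w_aw_a^\top$ and $\Lambda_{vv}\le36H_k^2+1$. After adding $2\,\mathrm{Id}$ to $\Lambda$ and setting $L=\lceil7H_k\rceil$, we have
$$\Lambda\succeq \mathrm{Id}+w_aw_a^\top,\qquad\Lambda_{vv}\le L^2,\qquad|w^v_a|\le L. \tag{5}$$

### 2.2 A Self-Repelling Walk

We now build a weighted Eulerian digraph on pairs $(s,\omega)$, where $s$ is a state and $\omega$ is a vector of counters. Our policies are random walks in this graph. For each terminal $v$, a linear function of $\omega$ will increase only at $v$ and decrease only at $r$. In the stationary distribution this function is concentrated, so the walk must keep returning to $v$.

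We first turn $\Lambda$ into integer increments for the counters.

**Claim 2** *Let $d=k^3$ and $N=2k^3L$. We can compute vectors $b_v\in\mathbb Z^d$ with entries polynomially bounded in $k$, and vectors $\alpha_v\in\mathbb R^d$, such that $\langle\alpha_v,b_u\rangle$ is 1 for $u=v$ and 0 otherwise, and*
$$\Big\|\sum_v w^v_ab_v\Big\|_2\le2N\quad\forall a,\qquad\|\alpha_v\|_2\le\frac{2L}N,\qquad\|\alpha_v\|_\infty\le\frac{2L}{kN}.$$

*Proof* Let $N_0=N/k$, and let $B$ be an integer matrix whose entries are within 1 of those of $N_0\Lambda^{-1/2}$. In operator norm, $\|\Lambda^{1/2}B-N_0\,\mathrm{Id}\|\le L\sqrt k\cdot k\le N_0/2$. So the singular values of $\Lambda^{1/2}B$ lie in $[N_0/2,\,2N_0]$. By (5), $\|\Lambda^{-1/2}w_a\|_2\le1$ and $\|\Lambda^{1/2}\mathbf 1_v\|_2\le L$. Hence $\|B^\top w_a\|_2\le2N_0$ and $\|B^{-1}\mathbf 1_v\|_2\le2L/N_0$. Let $b_v$ consist of $k^2$ copies of row $v$ of $B$, and let $\alpha_v$ consist of $k^2$ copies of $B^{-1}\mathbf 1_v/k^2$. □

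Number the terminals $1,\dots,k$ so that $y_1\ge\dots\ge y_k$, and set $y_{k+1}=0$. Let $\bar b_v=b_1+\dots+b_v$ and $\bar b_0=0$. Define
$$\beta=\sum_v\|b_v\|_1,\qquad\varepsilon=\frac1{4kLd\beta^2N},\qquad R=\frac{2L}{\varepsilon N}.$$
Note that $1/\varepsilon$ is polynomial in $k$, and $R\ge1$. Let $\mu$ be the distribution on $\mathbb Z^d$ with $\mu(\omega)$ proportional to $(1-\varepsilon)^{\|\omega\|_1}$. Its coordinates are independent, and each is a difference of two geometric variables, so $\mu$ is easy to sample. Put $\kappa_v(\omega)=\langle\alpha_v,\omega\rangle$.

**Claim 3** *For $\omega\sim\mu$ we have $\Pr[|\kappa_v|\le2R]\ge1/2$. Moreover $\Pr[|\kappa_v|>tR]\le2e^{-t^2/8}$ for $0\le t\le2k$.*

*Proof* Each coordinate has mean zero and variance at most $2/\varepsilon^2$. So $\kappa_v$ has variance at most $2R^2$, and the first statement is Chebyshev's inequality. For $|\theta|\le\varepsilon/2$,
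$$\mathbb E\,e^{\theta\omega_j}=\Big(1-\frac{2(1-\varepsilon)(\cosh\theta-1)}{\varepsilon^2}\Big)^{-1}\le e^{2\theta^2/\varepsilon^2}.$$
By Claim 2, this gives $\mathbb E\,e^{\theta\kappa_v}\le e^{2\theta^2R^2}$ whenever $|\theta|R\le k/2$. Apply Markov's inequality with $\theta=\pm t/(4R)$. □

For $\omega\in\mathbb Z^d$ define
$$\lambda_v(\omega)=\frac{\mu(\omega-\bar b_v)-\mu(\omega-\bar b_{v-1})}{\mu(\omega)},\qquad M(\omega)=\varepsilon+\max_a|\langle\lambda(\omega),w_a\rangle|,$$
$$z_a(\omega)=x_a\big(M(\omega)-\langle\lambda(\omega),w_a\rangle\big)\ \ge\ \varepsilon x_a .$$
Let $\bar M=\mathbb E_\mu M(\omega)$.

**Claim 4** $\bar M=O(\varepsilon N\sqrt{\log m})$, *and so* $R\bar M=O(\log k\cdot\sqrt{\log m})$.

*Proof* The ratio $\mu(\omega-\bar b_v)/\mu(\omega)$ equals $(1-\varepsilon)^{-t}$ for an integer $t$ with $|t|\le\beta$. It therefore lies in $[1/2,2]$ and equals $1+\varepsilon t+O(\varepsilon^2\beta^2)$. In particular, $\lambda_v(\omega)=O(\varepsilon\beta)$ for all $\omega$.

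Call $\omega$ *typical* if all its coordinates exceed $\beta$ in absolute value. This fails with probability $O(d\beta\varepsilon)$. For typical $\omega$ we have $t=\langle\mathrm{sgn}\,\omega,\bar b_v\rangle$, and so
$$\langle\lambda(\omega),w_a\rangle=\varepsilon\Big\langle\mathrm{sgn}\,\omega,\ \sum_v w^v_ab_v\Big\rangle+O(kL\varepsilon^2\beta^2).$$
Conditioned on $\omega$ being typical, its signs are independent and uniform. By Claim 2 and the standard bound on a maximum of Rademacher sums, the largest absolute value of the first term over the $m$ actions has expectation at most $2\varepsilon N\sqrt{2\ln(2m)}$. The error term and the atypical $\omega$ together contribute $O(kLd\varepsilon^2\beta^2)=O(\varepsilon)$. □

The *lifted graph* has node set $V\times\mathbb Z^d$ and three kinds of arcs. Arcs of weight zero are omitted.

1. *Action arcs* go from $(s_a,\omega)$ to $(u,\omega)$ and have weight $\mu(\omega)z_a(\omega)P_a(u)$, for each action $a$ and state $u$.
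2. *Terminal arcs* go from $(v,\omega)$ to $(v,\omega+b_v)$ and have weight $y_v\,\mu(\omega-\bar b_{v-1})$, for each terminal $v$.
3. *Root arcs* go from $(r,\omega+\bar b_j)$ to $(r,\omega)$ and have weight $(y_j-y_{j+1})\mu(\omega)$, for each $j\le k$.

**Claim 5** *Every node has equal incoming and outgoing weight. The total weight is finite, and the arcs of action $a$ have total weight $\bar Mx_a$.*

*Proof* Since $\partial x=0$ and $w$ is a routing, the net outflow along action arcs at counter value $\omega$ is
$$\mu(\omega)\,\partial z(\omega)=\mu(\omega)\sum_v y_v\lambda_v(\omega)(\mathbf 1_v-\mathbf 1_r).$$
The net inflow along terminal arcs at $(v,\omega)$ is $y_v\big(\mu(\omega-\bar b_v)-\mu(\omega-\bar b_{v-1})\big)=\mu(\omega)y_v\lambda_v(\omega)$. The net inflow along root arcs at $(r,\omega)$ is
$$\sum_j(y_j-y_{j+1})\big(\mu(\omega)-\mu(\omega-\bar b_j)\big)=-\mu(\omega)\sum_v y_v\lambda_v(\omega).$$
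So all nodes are balanced. Finally, $\mathbb E_\mu\lambda_v=0$ gives $\mathbb E_\mu z_a=\bar Mx_a$, and the terminal and root arcs have total weight $y_1+\sum_vy_v$. □

Consider the random walk that leaves each node along an arc chosen in proportion to its weight. This walk is a policy. It either updates its counters, or takes an action $a$ whose outcome has the correct distribution $P_a$.

This policy is efficient. Its probabilities involve $\mu$ only through ratios $(1-\varepsilon)^{-t}$ with $|t|\le\beta$. At $(v,\omega)$, the action arcs weigh at least $\varepsilon y_v\mu(\omega)$, and the terminal arc weighs at most $2y_v\mu(\omega)$. The same holds at the root, with $y_1$ in place of $y_v$. So the expected number of counter updates between two actions is at most $2/\varepsilon$.

We will use the following property repeatedly.

(∗) *A terminal arc at $v$ increases $\kappa_v$ by 1. A root arc with $j\ge v$ decreases $\kappa_v$ by 1. No other arc changes $\kappa_v$.*

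### 2.3 Minimum Ratio Tours

We need a standard form of Kac's formula, and include its short proof.

**Theorem 3** (Kac [11]) *Let a countable digraph have positive arc weights $Z$ of finite total, balanced at every node, and let $C$ be a non-empty set of arcs. Choose $e_0\in C$ in proportion to its weight, and continue with the random walk $e_1,e_2,\dots$. Let $\tau\ge1$ be the first index with $e_\tau\in C$. Then $\mathbb E\tau<\infty$, and $e_\tau$ is distributed as $e_0$. The expected number of occurrences of an arc $e$ among $e_0,\dots,e_{\tau-1}$ is at most $Z(e)/Z(C)$, with equality if an arc of $C$ is reachable from $e$.*

*Proof* The normalized weights form a stationary distribution for the walk on arcs. In the two-sided stationary chain, $\Pr[e_0\in C,\ \tau>t,\ e_t=e]$ equals the probability that $e_0=e$ and the last non-positive index with an arc in $C$ is $-t$. Summing over $t\ge0$ gives the upper bound, and hence $\mathbb E\tau<\infty$. A chain with a finite stationary measure is recurrent on its support. So if $C$ is reachable from $e$, such an index exists almost surely, which gives equality. The same time shift, applied to the events $\{\tau=t,\ e_t=e\}$ for $e\in C$, gives the distribution of $e_\tau$. □

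**Theorem 4** *Given a solution to* (MLP) *with $x(A(r))=1$ and support size $m$, we can compute in polynomial time an efficient tour that stops at its first return to $r$, such that:*

1. *each action $a$ is used at most $x_a$ times in expectation;*
2. *each terminal $v$ is visited with probability at least $y_v/O(\log k\cdot\sqrt{\log m})$.*

*Proof* Let $C$ be the set of action arcs that leave the nodes $(r,\omega)$. By Claim 5, its weight is $\bar M$. The tour chooses an arc of $C$ in proportion to its weight, and follows the random walk until the state is $r$ again.

To choose the first arc, draw $\omega\sim\mu$ and draw $a\in A(r)$ with probability $x_a$. Accept the pair with probability proportional to $z_a(\omega)/x_a$, and otherwise repeat. This quantity lies between $\varepsilon$ and $O(kL)$, so the sampling takes expected polynomial time.

Theorem 3 and Claim 5 give the first statement. For the second, let $g(\omega)$ be $\kappa_v(\omega)$ truncated to the interval $[-2R-1,\,2R+1]$. The arcs $e_0,\dots,e_{\tau-1}$ of Theorem 3 consist of the tour followed by some root arcs. The expected change of $g$ along all these arcs is zero, because $e_\tau$ is distributed as $e_0$.

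Every node $(r,\omega)$ has an outgoing arc in $C$, so the equality case of Theorem 3 applies to every root arc. The expected decrease of $g$ along root arcs is therefore
$$\frac1{\bar M}\sum_{j\ge v}(y_j-y_{j+1})\ \mathbb E_\mu\big[g(\omega+\bar b_j)-g(\omega)\big]\ \ge\ \frac{y_v}{\bar M}\Pr_\mu[|\kappa_v|\le2R]\ \ge\ \frac{y_v}{2\bar M},$$
by (∗) and Claim 3. This must equal the expected increase of $g$ during the tour. By (∗), that increase is zero if $v$ is not visited, and it is always at most $4R+2$. Hence
$$\Pr[v\text{ is visited}]\ge\frac{y_v}{2\bar M(4R+2)},$$
and Claim 4 completes the proof. □

**Corollary 1** *There is a polynomial time $O(\log k\cdot\sqrt{\log n})$-approximation algorithm for the minimum ratio problem in MDPs.*

*Proof* Minimize $c\cdot x$ subject to (MLP) and $\sum_v\pi_vy_v=1$. Any tour with positive expected reward gives a solution after scaling, so the optimum is at most the best ratio. Rescale an optimal solution so that $x(A(r))=1$, reduce its support to size $O(n^2)$, and apply Theorem 4. □

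### 2.4 Application to the Traveling Salesman Problem

Applying Theorem 4 repeatedly would lose another factor of $\log k$. We do better by letting a single walk run for longer.

**Theorem 5** *There is a polynomial time algorithm for TSP in MDPs that computes an efficient tour of expected cost at most $O(\log^{3/2}k\cdot\sqrt{\log n})\le O(\log^2n)$ times the optimum, whenever a feasible tour exists.*

*Proof* Minimize $c\cdot x$ subject to (MLP) and $y_v=1$ for all $v$. This is a lower bound on the optimum. Reduce the support and build the lifted graph. All root arcs now have $j=k$, and their total weight is 1.

Let $t=\sqrt{8\ln k}$ and $T=\lfloor2tR\rfloor+1$. Start at $(r,\omega)$ with $\omega\sim\mu$, and walk until $T$ root arcs have been traversed. We apply Theorem 3 with $C$ the set of root arcs. It shows that the counters have distribution $\mu$ after each root arc, and that the expected cost is at most
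$$T\bar M\,(c\cdot x)=O(\log^{3/2}k\cdot\sqrt{\log n})\,(c\cdot x).$$

If $v$ is not visited, then by (∗) the value of $\kappa_v$ has fallen by $T>2tR$. So $|\kappa_v|>tR$ at the start or at the end. By Claim 3 this has probability at most $4/k$. Thus at most 4 terminals are missed in expectation.

We finish with a round trip to each missed terminal $v$. Consider the graph on $V$ with arcs $(s_a,u)$ of weight $x^v_aP_a(u)$, and one extra arc $(v,r)$ of weight 1. It is balanced. Applying Theorem 3 with $C$ consisting of the extra arc, its random walk leads from $r$ to $v$ at expected cost at most $c\cdot x^v$. In the same way, $x-x^v$ leads from $v$ back to $r$. The round trips cost at most $4\,(c\cdot x)$ in expectation. □

Any guarantee relative to this linear program loses a factor $\Omega(\log k)$. In the hub example of Sect. 1 with unit costs, put weight $k$ on the random action and weight 1 on each return action. This solution has cost $2k$, while every feasible tour has expected cost at least $2kH_k$.

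## 3 Orienteering

Theorem 4 loses nothing in the expected use of any action. This allows a direct reduction from orienteering, without the intermediate path and excess problems that are used for graphs [3, 14].

**Theorem 6** *There is a polynomial time algorithm for orienteering in MDPs with a budget $D$ on the expected cost. If the instance is feasible, it computes an efficient policy that stops in $F$, has expected cost at most $D$, and earns expected reward at least $OPT/O(\log k\cdot\sqrt{\log n})$.*

*Proof* Add a new root $r$. Its only action leads to the origin, and every state of $F$ gets an action leading to $r$. These actions have cost zero. Policies that start at the origin and stop in $F$ correspond to tours that leave $r$ exactly once. Hence
$$\max\Big\{\sum_v\pi_vy_v:\ \text{(MLP)},\ \ x(A(r))=1,\ \ c\cdot x\le D\Big\}$$
is at least $OPT$. It is finite because $y_v\le x(A(r))$. We may treat the origin as a terminal with $y$-value 1, so that $y\neq0$. Reduce the support of an optimal solution and apply Theorem 4. Its first statement preserves the budget, and its second statement bounds the reward. □

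### 3.1 Some Extensions

*Discounted-Reward TSP* Discounting can be modeled as a risk of breaking down at each step.

**Corollary 2** *There is a polynomial time $O(\log k\cdot\sqrt{\log n})$-approximation algorithm for discounted-reward TSP in MDPs, for any rational $\gamma\in(0,1]$ given as part of the input.*

*Proof* Modify each action so that it leads to a new dead state with probability $1-\gamma$, and otherwise acts as before. Set all costs to zero, and allow stopping everywhere. For any policy, the probability of visiting $v$ in the modified process equals the expected discount at its first visit to $v$ in the original process. Stopping a policy after sufficiently many steps loses an arbitrarily small amount of reward. So the optimum of the resulting orienteering instance is the optimal discounted reward, and Theorem 6 applies. □

The proof is unchanged if each action has its own discount factor, which models actions of different durations.

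*Prescribed Visiting Probabilities* Suppose that an orienteering instance specifies a probability $q_v$ for each terminal, in place of a reward. We add the constraints $y_v\ge q_v$ to the linear program of Theorem 6. If it is infeasible, then no feasible policy visits every $v$ with probability at least $q_v$. Otherwise we obtain a feasible policy that visits every $v$ with probability at least $q_v/O(\log^{3/2}n)$.

*Cover Time* The worst-start cover time of a set $W$ of states is the maximum, over starting states in $W$, of the least expected cost of visiting all of $W$. Fix $r\in W$ and let $U=W\setminus r$. The optimal tour costs at most twice the cover time, since we can cover $W$ and then cover it again until $r$ is reached. From any start $v\in U$, we can follow $x-x^v$ to $r$ and then run the tour of Theorem 5. This gives an $O(\log^2n)$-approximation algorithm for the worst-start cover time.

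## 4 A Lower Bound on the Integrality Gap

The instance below is a grid whose coordinates move on very different time scales. A flow to one terminal steers only one or two coordinates at any state. A tour that keeps finding new states has to steer all of them at once, and the available actions do not allow this.

**Theorem 7** *For infinitely many $n$, there is an MDP on $n$ states with unit rewards for which the linear program of Corollary 1 has value $O(1)$, while every tour has ratio $\Omega(\sqrt{\log n}/\log\log n)$.*

*Proof* Let $h\ge2$ be a power of two and $\ell=h^3$. The terminals are the points of the box $\{1,\dots,\ell\}^h$, and the only other state is the root. Fix a point $o$ of the box. There is an action from $r$ to $o$ of cost $\ell^h$, and an action from $o$ to $r$ of cost zero.

Let $\mathcal H\subseteq\{\pm1\}^h$ consist of the rows of a Hadamard matrix and their negatives, so $|\mathcal H|=2h$. Over $\mathcal H$, each $\chi_i$ has mean zero, and so does $\chi_i\chi_j$ for $i\ne j$. Let $s^{i,\pm}$ be the point obtained from $s$ by adding $\pm1$ to coordinate $i$. If that point is outside the box, we set $s^{i,\pm}=s$ and call the move *blocked*.

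There is an action $(s,\chi)$ for each point $s$ and each $\chi\in\mathcal H$. For each $i$, it moves to $s^{i,\chi_i}$ with probability $p_i=1/(2\ell^{i-1})$. With the remaining probability it stays at $s$. Its cost is one plus the number of its $h$ possible moves that are blocked.

**Claim 6** (MLP) *has a solution of cost $O(\ell^h)$ with $y_v=1$ for all $v$.*

*Proof* Put weight $64/|\mathcal H|$ on every action $(s,\chi)$, and weight 1 on the other two actions. The transition matrix averaged over $\chi$ is symmetric, so $\partial x=0$. The cost is $\ell^h+64\ell^h(1+h/\ell)$.

Let $f^{s,i}$ be the signed flow with value $\chi_i/|\mathcal H|$ on each action $(s,\chi)$ at the point $s$. By the properties of $\mathcal H$,
$$\partial f^{s,i}=\tfrac{p_i}2\big(\mathbf 1_{s^{i,-}}-\mathbf 1_{s^{i,+}}\big).$$
As $s$ ranges over a line in direction $i$, the pairs $\{s^{i,-},s^{i,+}\}$ form a connected graph on that line. Routing along a spanning tree, we can move any mass of total at most $4p_i$ on the line to any one of its points. This uses a combination of the $f^{s,i}$ with coefficients at most 8 in absolute value.

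Fix $v$. Let $X_j=\{1,\dots,\ell\}\setminus\{o_j,v_j\}$, and let $\nu$ be uniform on $\prod_jX_j$. For $u\in\{o,v\}$, we move $\nu$ to $u$ by fixing the coordinates $i=h,h-1,\dots,1$ in turn. In stage $i$, each line carries mass at most $(\ell-2)^{-(i-1)}\le4p_i$. This stage uses only points with $s_j=u_j$ for $j>i$ and $s_j\in X_j$ for $j<i$. So each point is used in at most two stages.

Subtracting the flow for $o$ from the flow for $v$ gives a signed unit flow from $o$ to $v$, with entries at most $32/|\mathcal H|$ in absolute value. To obtain $x^v$, add $32/|\mathcal H|$ to every action $(s,\chi)$, and one unit to the action from $r$ to $o$. □

Now consider one excursion of a tour from $r$, conditioned on the history before it. Suppose that it takes $T$ steps inside the box, visits $Y$ distinct points, and has cost $\Gamma$. Note that $\Gamma\ge\ell^h+T$. We will show that
$$\mathbb EY=O\Big(\sqrt{\tfrac{\log h}h}\Big)\,\mathbb E\Gamma. \tag{6}$$
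Since $n=h^{3h}+1$, summing (6) over the excursions proves the theorem.

Let $\chi(t)$ be the sign vector used at step $t<T$. Set $\tilde\chi_i(t)=\chi_i(t)$ if $t<T$ and that move is not blocked, and $\tilde\chi_i(t)=0$ otherwise. The change $\Delta_i(t)$ of coordinate $i$ has conditional expectation $p_i\tilde\chi_i(t)$. Let $Q_i$ be the number of moves of coordinate $i$, so that $\mathbb EQ_i\le p_i\,\mathbb ET$.

Let $W=h^2$. For each coordinate $i$ we keep an *anchor*, initially $o_i$. Whenever $s_i$ would get farther than $W$ from its anchor, the anchor follows it by one unit. Let $\xi_i(t)\in[-1,1]$ be $s_i$ minus the anchor before step $t$, divided by $W$, and keep it constant from time $T$ on. Define $S_i=\sum_t\xi_i(t)\tilde\chi_i(t)$.

**Claim 7** *For every $i$, $\mathbb EY\le\frac12\mathbb ES_i+O(\mathbb E\Gamma/h)$.*

*Proof* Let $N_i$ be the number of moves of the $i$-th anchor. When the anchor moves, $\xi_i\Delta_i=1$ and $\xi_i$ is unchanged. On any other move of coordinate $i$, the product $\xi_i\Delta_i$ equals $W/2$ times the change in $\xi_i^2$, minus $1/(2W)$. As $\xi_i(0)=0$, we get $N_i\le\sum_t\xi_i(t)\Delta_i(t)+Q_i/(2W)$.

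While the coordinates above $i$ stay fixed, the number of values taken by $s_i$ is at most $2W+1$ plus the number of anchor moves. Therefore
$$Y\le\ell^{i-1}\Big(N_i+(2W+1)\Big(1+\sum_{j>i}Q_j\Big)\Big).$$
Take expectations, using $\ell^{i-1}p_i=1/2$, $\sum_{j>i}p_j\le\ell^{-i}$ and $W/\ell=1/h$. □

**Claim 8** $\sum_{i=1}^{h-1}\mathbb ES_i=O(\sqrt{h\log h})\,\mathbb E\Gamma$.

*Proof* Let $\tau_i=h\ell^i$, and let $T'\le\Gamma$ be the least multiple of $\tau_{h-1}$ that is at least $T$. For a function on $\{0,\dots,T'-1\}$, let $\mathcal A_i$ replace its values by their averages over consecutive blocks of length $\tau_i$. Write
$$\xi_i=(\xi_i-\mathcal A_{i-1}\xi_i)+\mathcal A_i\xi_i+D_i,\qquad D_i=\mathcal A_{i-1}\xi_i-\mathcal A_i\xi_i .$$
We bound the contribution of each term to $S_i$.

The total variation of $\xi_i$ is at most $Q_i/W$. So the first term contributes at most $\tau_{i-1}Q_i/W$, whose expectation is at most $\mathbb ET/(2h)$.

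The second term contributes at most the sum of $|\sum_t\tilde\chi_i(t)|$ over the blocks of length $\tau_i$. Within a block, $p_i\sum_t\tilde\chi_i(t)$ is the displacement of coordinate $i$ minus a martingale increment. The displacement is at most $\ell$ in absolute value. The increment has conditional expected absolute value at most $\sqrt{\tau_ip_i}\le\ell$. At most $T/\tau_i+1$ blocks start before time $T$. So the expected contribution is at most $(2\ell/p_i)(\mathbb ET/\tau_i+1)=O(\mathbb E\Gamma/h)$.

For the third term, fix the trajectory. We have $|D_i|\le2$, and blocked moves are paid for in $\Gamma$. Hence
$$\sum_{i<h}\sum_tD_i(t)\tilde\chi_i(t)\ \le\ 2\Gamma+\sum_{t<T'}\ \max_{\chi\in\mathcal H}\ \sum_{i<h}D_i(t)\chi_i .$$
The function $D_i$ is constant on blocks of length $\tau_{i-1}$, and has mean zero on blocks of length $\tau_i$. So for a uniformly random $t<T'$, the sequence $D_{h-1}(t),\dots,D_1(t)$ consists of martingale differences. By the Azuma–Hoeffding bound, the maximum over the $2h$ vectors $\chi$ has average at most $\sqrt{8h\ln(2h)}$. Adding the three contributions over all $i<h$ proves the claim. □

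Summing Claim 7 over $i<h$ and applying Claim 8 gives (6). □
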